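# Limits of Gradient Aggregation in Split Federated Learning: Error Floor and Convergence Threshold of Fixed and Isotropic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split Federated Learning (SFL) returns a separate smashed-data gradient to every client. Liang et al. proposed to broadcast the mean of these gradients instead, and obtained an error floor given by an unspecified function of the cutting point. We ask whether a better aggregation function can lower this floor. We consider $N$ equally weighted clients with IID data and a common client-side model, and two families of rules. A *fixed* rule applies one arbitrary function to the $N$ gradients at each mini-batch position. An *isotropic* rule may adapt over time, but commutes with orthogonal maps at each position.

Let $G$ be the product of the root-mean-square bounds on the client Jacobian and the smashed-data gradient, so that every model has a client-side gradient of norm at most $G$. For smooth losses, the mean has a squared-gradient floor of at most $(\frac{N-1}{N+1})^2G^2$. With bounded learning rates, every fixed or isotropic rule suffers this floor on some convex problem, up to a factor that tends to one as the cut width and the client-side model size grow. For linear clients and realizable, strongly convex server-side losses of condition number $\kappa$, the mean converges linearly if $(\sqrt\kappa-1)(\sqrt N-1)<2$. Above this threshold, isotropic rules and homogeneous fixed rules need, in the worst case, exponentially many rounds in the cut width to halve the mean-square error. Finally, a rule outside both families removes the IID floor with the same broadcast size.

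## I. Introduction

Edge devices hold useful data but often cannot train a large model. Federated Learning [1] keeps the data on the devices, and Split Learning [2] moves most of the model to a server. Split Federated Learning (SFL) [3] combines the two. Clients run the first layers in parallel and upload the activations, called smashed data, and the server returns the gradient of the loss with respect to them.

The downlink of SFL grows linearly with the number of clients. In SFL with Gradient Aggregation (SFL-GA), Liang et al. [4] replace the $N$ messages by one broadcast of their mean. Their Theorem 2 bounds the average squared gradient norm by terms that vanish under a suitable learning rate, plus a floor $4\Gamma$. Here $\Gamma$ is an assumed bound on the squared bias caused by aggregation. This leaves open how large the floor can be, and whether a median, an adaptive weighting or a learned aggregator would reduce it.

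### A. Related Work

Broadcasting averaged cut-layer gradients goes back to Pal et al. [5], who observed that training can fail when all clients take part in the average. Lin et al. [6] aggregate a fraction of the last-layer gradients. The recent GAPSL scheme [7] aligns the clients' gradients at the server, but still sends individual feedback. We know of no earlier lower bound for general aggregation functions of smashed-data gradients.

Lower bounds for compressed distributed optimization [8], [9] concern messages in parameter space. They establish slower rates rather than error floors. The closest result in spirit is that of Karimireddy, He and Jaggi [10], who show that permutation-invariant aggregation without history has an error floor under Byzantine attacks. In our setting every client is honest. The obstruction is that different clients multiply the same broadcast by different Jacobians.

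We use several known ideas. The descent arguments are those of biased SGD [11]. The hard distribution is motivated by the linear posterior means of conjugate priors [12], and its analysis uses a Stein-type integration by parts. The probability bound uses a standard potential for transient random walks, as in [13]. The expression $(\sqrt\kappa-1)(\sqrt N-1)<2$ is the classical positivity condition for symmetrized products of positive matrices [14]. The rule in Section IV-B adapts the debiasing of label proportions in [15].

### B. Motivation and Contribution

Replacing the mean by another function is the most direct way to improve SFL-GA, since it changes neither the clients nor the size of the broadcast. We determine how much this can achieve for equally weighted clients with a common client-side model.

- **Explicit floor of the mean:** For IID data and smooth nonconvex losses, the floor is at most $(\frac{N-1}{N+1})^2G^2$. No bound on the bias is assumed.

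- **Matching lower bound:** For every fixed or isotropic rule, we construct a convex IID problem on which the expected update is exactly zero. With bounded learning rates, the squared gradient norm stays near this floor forever with high probability, provided the cut is wide and the client-side model is large. This is our main result.

- **Convergence threshold:** For linear clients and realizable, strongly convex IID problems, we locate the condition number up to which the mean always converges linearly. Beyond it, isotropic rules and homogeneous fixed rules can be exponentially slow in the cut width, in mean square.

- **A way past the limit:** Centering across mini-batch positions leaves only a floor due to heterogeneity. In the worst case, no choice of broadcast vectors improves that floor.

Section II gives the model, and Section III bounds the floor from both sides. Section IV treats the threshold and the centered rule, and Section V concludes. The proofs are in the appendices.

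We write $\|\cdot\|$ for the Euclidean norm and the matrix operator norm, and set
$$\delta=\frac{N-1}{N+1}.$$

## II. System Model

In this section, we describe the training procedure and then the aggregation rules.

### A. SFL-GA Model

There are $N\ge2$ equally weighted clients, and client $n$ has data distribution $\mathcal D^n$. The data are *IID* if these distributions coincide. The model is $w=[w^s;w^c]$, with client-side part $w^c\in\mathbb R^\phi$. The server-side part may have no trainable parameters.

A sample $\xi$ produces smashed data $S=h(w^c;\xi)\in\mathbb R^m$ and loss $f(w^s,S;\xi)$. We call $m$ the *cut width*. The client Jacobian and the smashed-data gradient are
$$J=\partial h/\partial w^c\in\mathbb R^{m\times\phi},\qquad s=\nabla_Sf\in\mathbb R^m .$$
Let $F^n$ be the expected loss of client $n$, and let $F=\frac1N\sum_nF^n$. We assume that differentiation and expectation commute, so $\nabla_cF^n=\mathbb E_{\mathcal D^n}[J^\top s]$.

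In each round, client $n$ draws $b$ fresh independent samples. The sample at *position* $j$ gives $(J^n_j,s^n_j)$. The server broadcasts $a_1,\dots,a_b\in\mathbb R^m$, and the clients backpropagate them:
$$g^{c,n}=\frac1b\sum_{j=1}^b(J_j^n)^\top a_j,\qquad g^c=\frac1N\sum_{n=1}^Ng^{c,n}.\tag{1}$$
With a server-side stochastic gradient $g^s$, the update is
$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=[g^s;g^c].$$
The learning rate $\eta_t$ may depend on earlier rounds.

The analysis in [4] treats the client-side model as common to all clients. The vectors $g^{c,n}$ generally differ, because the Jacobians do. We therefore keep the model common by the averaging in (1), and do not charge for it. Corollary 5 also gives a lower bound without this averaging.

### B. Aggregation Model

SFL-GA uses the *mean rule* $a_j=\frac1N\sum_ns_j^n$. We study two larger families.

1. **Fixed rules:** $a_j=A(s^1_j,\dots,s^N_j)$ for one function $A$, which may also use fresh random bits. No continuity, symmetry or linearity is required. A deterministic fixed rule is *homogeneous* if $A(cs^1,\dots,cs^N)=\chi(c)A(s^1,\dots,s^N)$ for some scalar function $\chi$ and all real $c$. Coordinatewise medians, trimmed means and sign votes are homogeneous.

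2. **Isotropic rules:** $a_j=A_{t,j}(s^1_j,\dots,s^N_j)$, where $A_{t,j}$ may be selected using all earlier rounds and the current gradients at the other positions. It must satisfy
$$A_{t,j}(Os^1,\dots,Os^N)=O\,A_{t,j}(s^1,\dots,s^N)$$
for every orthogonal matrix $O$. This covers every weighted sum whose weights depend on the history and on the inner products between the clients' mini-batch gradient tensors. Norm clipping, similarity-based client selection and minimum-norm convex combinations are examples.

All rules are measurable, and their outputs are uniformly bounded when the current gradients range over a bounded set. We let $M$ bound $\|a_j\|$ when all current gradients have norm at most one.

## III. Theoretical Analysis of the Error Floor

In this section, we bound the floor of the mean and then show that neither family improves on it.

### A. Convergence Analysis

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.

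**Assumption 2 (Bounded Variance).** Given the past, $g^s$ is unbiased for $\nabla_sF$, and the rule in use satisfies $\mathbb E\|g_t-\mathbb Eg_t\|^2\le\sigma^2$.

**Assumption 3 (Cut-Layer Bounds).** For every model, client and unit vector $e\in\mathbb R^\phi$,
$$\mathbb E\|Je\|^2\le G_c^2,\qquad \mathbb E\|s\|^2\le G_s^2 .$$
We put $G=G_cG_s$.

By the Cauchy–Schwarz inequality, every model satisfies $\|\nabla_cF\|^2\le G^2$. Thus $G^2$ is the guarantee obtained without training the clients at all.

**Lemma 1.** *For IID data and the mean rule, every $e\in\mathbb R^\phi$ satisfies*
$$\langle e,\mathbb Eg^c\rangle\ge\frac{N+1}{2N}\Big(\mathbb E\langle Je,s\rangle-\delta\sqrt{\mathbb E\|Je\|^2\,\mathbb E\|s\|^2}\Big).\tag{2}$$
*Under Assumption 3, we also have $\|\mathbb Eg^c\|\le G$.*

**Theorem 2.** *For IID data under Assumptions 1–3, the mean rule with a constant learning rate $0<\eta\le1/L$ satisfies*
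$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\underbrace{\frac{4\Delta}{\eta T}}_{\text{initialization}}+\underbrace{2L\eta(G^2+\sigma^2)}_{\text{step size}}+\underbrace{\delta^2G^2}_{\text{aggregation}}.\tag{3}$$

*Proof.* See Appendix A for both statements. ∎

With $\eta$ of order $T^{-1/2}$, only the last term of (3) persists.

### B. Lower Bound for Fixed and Isotropic Rules

Equality holds in (2) when $Je=s-2\mathbb Es$. In that case the fluctuation of $s$ points in the useful direction, while its mean points the opposite way. We balance these two parts so that $N$ samples cannot separate them.

For a unit vector $u\in\mathbb R^m$, let $P_u$ be the von Mises–Fisher distribution on the unit sphere, with density proportional to $e^{r\langle u,y\rangle}$. Define
$$\rho=\mathbb E_{y\sim P_u}\langle u,y\rangle,\qquad z_u(y)=y-\big(\langle u,y\rangle+\rho\big)u .$$

**Lemma 3.** *For $m\ge2$, there is an $r>0$ with the following properties, where $\omega=(N+1)\rho^2$.*

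*(a) We have $1-1/m\le\omega\le1$ and $\|z_u(y)\|^2\le2$. Under $P_u$,*
$$\mathbb E\|z_u(y)\|^2=\omega,\qquad\mathbb E\langle z_u(y),y\rangle=\delta\omega .$$

*(b) For $x>0$, we have $P_u(|\langle u,y\rangle-\rho|>x)\le2e^{-mx^2/2}$.*

*(c) For every bounded measurable function $A$ from $N$ unit vectors to $\mathbb R^m$, the quantity*
$$D_A(u)=\mathbb E_{P_u^{\otimes N}}\Big\langle\frac1N\sum_nz_u(y^n),\,A(y^1,\dots,y^N)\Big\rangle$$
*vanishes for some $u$. If $A$ commutes with orthogonal maps, it vanishes for all $u$.*

*Proof.* See Appendix B. ∎

Part (a) says that a client's own gradient is strongly correlated with the useful direction. Part (c) says that aggregation can erase this correlation completely.

**Theorem 4.** *Let $m\ge2$, $\phi\ge64$, $\bar\eta>0$ and $0<\varepsilon<1$. For every fixed or isotropic rule, there is an IID instance with convex $F$ that satisfies Assumptions 1–3 with*
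$$L=1,\qquad \sigma^2=66M^2,\qquad\Delta=\varepsilon^{-1/2}\max\{1,36\bar\eta M\sqrt{Nb}\}$$
*and some $G^2\ge1/2$, and on which the following holds. For all adaptive learning rates with $|\eta_t|\le\bar\eta$, we have $\mathbb EF(w_t)\ge F(w_0)$ for every $t$. Moreover, with probability at least $1-\varepsilon$,*
$$\|\nabla F(w_t)\|^2\ge\frac{1-1/m}{1+32Nb/\phi}\;\delta^2G^2\qquad\text{for all }t\ge0.\tag{4}$$

**Corollary 5.** *In the setting of Theorem 4:*

*(a) Suppose that a fixed rule is symmetric in the clients, and that each client updates its own model by $g^{c,n}$, without averaging. Then each client's model satisfies (4) with probability at least $1-\varepsilon$.*

*(b) Suppose that a fixed rule also reads the smashed data and labels at its position, and still obeys the bound $M$. For each horizon $T$, there is an instance with the same constants on which (4) holds for all $t\le T$ with probability at least $1-2\varepsilon$.*

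*Proof.* See Appendix C for both statements. ∎

**Remark 1.** The floors in (3) and (4) agree, including the constant, as $m\to\infty$ and $\phi/(Nb)\to\infty$. In this limit the mean is minimax optimal in both families. Traditional SFL is unbiased SGD on the same instances and has no floor.

**Remark 2.** Appendix C also gives an instance with $\phi=1$ and zero expected update. Its squared bias reaches $(1-1/m)\delta^2G^2$. A small client-side model therefore does not, by itself, make the quantity $\Gamma$ of [4] small.

## IV. Convergence Threshold and Centered Aggregation

In this section, we examine two ways of avoiding the floor: restricting the problem, and leaving the two families of rules.

### A. Convergence Threshold and Scalability

Let $\mathcal C(\kappa,\mu)$ consist of the IID instances with no trainable server-side parameters and the following properties.

- The client is linear: $h=Jw$, with $\|J\|\le2$ and $\mathbb E[J^\top J]\succeq\mu I$ for some $\mu>0$.
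- Each loss $f(\cdot;\xi)$ is $1$-strongly convex and $\kappa$-smooth in $S$.
- The problem is realizable: some $w^*$ satisfies $\nabla_Sf(Jw^*;\xi)=0$ for all $\xi$.

Put $\gamma=2\sqrt\kappa/(1+\kappa)$. Since $\frac{1-\gamma}{1+\gamma}=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ and $\frac{1-\delta}{1+\delta}=\frac1N$, the difference $\gamma-\delta$ has the same sign as $2-(\sqrt\kappa-1)(\sqrt N-1)$.

**Theorem 6.** *(a) Suppose that $(\sqrt\kappa-1)(\sqrt N-1)<2$, and let $\theta=\frac12(1-\delta/\gamma)$. On every instance in $\mathcal C(\kappa,\mu)$, the mean rule with $\eta=\theta/(4\kappa)$ satisfies*
$$\mathbb E\|w_T-w^*\|^2\le\Big(1-\frac{\theta^2\mu}{4\kappa}\Big)^T\|w_0-w^*\|^2 .$$

*(b) Suppose that $(\sqrt\kappa-1)(\sqrt N-1)>2$ and $m\ge2$, and let $\beta=\delta-\gamma$. For every isotropic rule or homogeneous fixed rule, there is a quadratic instance in $\mathcal C(\kappa,1/\kappa)$ with $\phi=1$ on which, for arbitrary adaptive learning rates,*
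$$\mathbb E|w_T-w^*|^2\ge(1-qT)\,|w_0-w^*|^2,\qquad q=\frac{288\,Nbm}{\beta^2}\,e^{-m\beta^2/72}.$$

*Proof.* See Appendix D. ∎

For fixed $N$, $b$ and $\kappa$ above the threshold, halving the mean-square error thus takes $e^{\Omega(m)}$ rounds. Both the floor and the threshold worsen as clients are added:

| Clients $N$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| Floor as a fraction of $G^2$ | 0.11 | 0.44 | 0.67 | 0.96 |
| Critical $\kappa$ | 33.97 | 6.85 | 3.71 | 1.49 |

### B. Centered Aggregation

The lower bounds exploit the server's inability to separate the mean of $s$ from its fluctuation. Other mini-batch positions supply an independent estimate of that mean. For $b\ge2$, let $\hat s_j=\frac1N\sum_ns^n_j$ and broadcast
$$a_j=N\hat s_j-\frac{N-1}{b-1}\sum_{i\ne j}\hat s_i.\tag{5}$$
This is the correction of [15], applied to gradients instead of labels. It is neither fixed nor isotropic, because it adds vectors from other positions.

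We now allow non-IID data. Let $\bar J^n$ and $\bar s^n$ be the expectations of $J$ and $s$ under $\mathcal D^n$, and let $\bar J$ and $\bar s$ be their averages over clients.

**Assumption 4 (Heterogeneity).** For every model and unit vector $e$,
$$\frac1N\sum_n\|(\bar J^n-\bar J)e\|^2\le H_c^2,\qquad\frac1N\sum_n\|\bar s^n-\bar s\|^2\le H_s^2.$$
We put $H=H_cH_s$. For IID data we can take $H=0$.

**Theorem 7.** *Under Assumptions 1, 2 and 4, rule (5) with $0<\eta\le1/L$ satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\Delta}{\eta T}+L\eta\sigma^2+H^2 .$$
*Conversely, there is an instance with $H=1$ on which update (1) gives $\|\nabla F(w_t)\|^2=H^2$ for all $t$, whatever the server broadcasts.*

*Proof.* See Appendix E. ∎

Here $\sigma^2$ is the variance under rule (5), which can exceed the variance under the mean.

## V. Conclusion

For equally weighted IID clients, wide cuts and large client-side models, the best worst-case floor among fixed and isotropic rules with bounded learning rates is $(\frac{N-1}{N+1})^2G^2$. The mean used by SFL-GA already attains it. A better worst-case guarantee therefore needs stronger assumptions or a different kind of rule, such as centering across positions. These results do not predict the floor on a particular dataset, and they leave unequal client weights open.

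## Appendix A: Proof of Lemma 1 and Theorem 2

Let $z=Je$ and $\lambda=\frac{N+1}{2N}\in(\frac12,1)$. The other clients' samples are independent of a given client's sample, so
$$\langle e,\mathbb Eg^c\rangle=\mathbb E\Big\langle z,\frac1Ns+\frac{N-1}N\mathbb Es\Big\rangle=\lambda\Big(\mathbb E\langle z,s\rangle+\delta\,\mathbb E\langle z,2\mathbb Es-s\rangle\Big).$$
Since $\mathbb E\|2\mathbb Es-s\|^2=\mathbb E\|s\|^2$, the Cauchy–Schwarz inequality gives (2). It also gives $|\langle e,\mathbb Eg^c\rangle|\le\lambda(1+\delta)G\|e\|=G\|e\|$. This proves Lemma 1.

Now take $e=\nabla_cF(w_t)$ and $x=\|e\|$. Then $\mathbb E\langle Je,s\rangle=x^2$, so
$$\langle e,\mathbb Eg^c\rangle\ge\lambda(x^2-\delta Gx)\ge\frac\lambda2(x^2-\delta^2G^2).$$
Given the past, smoothness yields
$$\begin{aligned}\mathbb EF(w_{t+1})-F(w_t)&\le-\eta\|\nabla_sF\|^2-\frac{\lambda\eta}2(x^2-\delta^2G^2)+\frac{L\eta^2}2\big(\|\nabla_sF\|^2+G^2+\sigma^2\big)\\&\le-\frac{\lambda\eta}2\big(\|\nabla F\|^2-\delta^2G^2\big)+\frac{L\eta^2}2(G^2+\sigma^2),\end{aligned}$$
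where the second step uses $L\eta\le1$ and $\lambda\le1$. Summing over $t$, dividing by $\lambda\eta T/2$ and using $\lambda\ge1/2$ gives (3). ∎

## Appendix B: Proof of Lemma 3

**An integration by parts.** For any real $r$, the variable $\tau=\langle u,y\rangle$ has density proportional to $e^{r\tau}(1-\tau^2)^{(m-3)/2}$ on $(-1,1)$. For a polynomial $p$, the function $e^{r\tau}(1-\tau^2)^{(m-1)/2}p(\tau)$ vanishes at $\pm1$. Integrating its derivative gives
$$\mathbb E\big[(1-\tau^2)(p'+rp)\big]=(m-1)\,\mathbb E[\tau p].$$
Write $\rho=\mathbb E\tau$, $\nu=\operatorname{Var}\tau$ and $V=\mathbb E(1-\tau^2)=1-\rho^2-\nu$. The choices $p=1$ and $p=\tau-\rho$ give
$$rV=(m-1)\rho,\qquad V-\operatorname{Cov}(\tau^2,r\tau)=(m-1)\nu.\tag{6}$$

We have $\mathbb E[r\tau\mid|\tau|]=r|\tau|\tanh(r|\tau|)$. This and $\tau^2$ are both nondecreasing functions of $|\tau|$, so the covariance in (6) is nonnegative. Hence $(m-1)\nu\le V\le1-\nu$, that is,
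$$\nu\le1/m\quad\text{for every real }r.\tag{7}$$

**Choice of $r$.** The mean $\rho(r)$ is continuous, strictly increasing and zero at $r=0$. We can therefore choose $r>0$ with
$$Nr\rho=m-1.\tag{8}$$

**Part (a).** Equations (6) and (8) give $V=N\rho^2$. Thus $\omega=V+\rho^2=1-\nu$, which lies in $[1-1/m,1]$. Direct calculation gives
$$\|z_u(y)\|^2=1-\tau^2+\rho^2,\qquad\langle z_u(y),y\rangle=1-\tau^2-\rho\tau.\tag{9}$$
The first quantity is at most $2$. The two expectations are $(N+1)\rho^2=\omega$ and $(N-1)\rho^2=\delta\omega$.

**Part (b).** The second derivative of $\ell\mapsto\log\mathbb Ee^{\ell(\tau-\rho)}$ is the variance of $\tau$ at parameter $r+\ell$. By (7), $\mathbb Ee^{\ell(\tau-\rho)}\le e^{\ell^2/(2m)}$ for all real $\ell$. The Chernoff bound gives (b).

**Part (c).** Fix unit vectors $y^1,\dots,y^N$ with sum $v$. By (8),
$$\sum_nz_u(y^n)=v-\langle u,v\rangle u-\frac{m-1}r\,u .$$
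With $du$ denoting the uniform measure on the sphere, we claim that
$$\int e^{r\langle u,v\rangle}\sum_nz_u(y^n)\,du=0.\tag{10}$$
If $v=0$, this follows from $\int u\,du=0$. Otherwise, the integral is fixed by every orthogonal map that fixes $v$, so it is parallel to $v$. Its component along $v/\|v\|$ is a positive multiple of
$$r'V(r')-(m-1)\rho(r'),\qquad r'=r\|v\|.$$
This is zero by the first identity in (6), applied at parameter $r'$. So (10) holds.

The joint density of $y^1,\dots,y^N$ is $e^{r\langle u,v\rangle}$ times a constant that does not depend on $u$. Fubini's theorem and (10) therefore give $\int D_A(u)\,du=0$. The function $D_A$ is continuous by dominated convergence, and the sphere is connected. Hence $D_A$ has a zero.

If $A$ commutes with orthogonal maps, the identity $z_{Ou}(Oy)=Oz_u(y)$ shows that $D_A$ is constant. It is then identically zero. ∎

## Appendix C: Proof of Theorem 4 and Corollary 5

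**The instance.** Let $K=Nb$. For a fixed rule, apply Lemma 3(c) to the average of $A$ over its random bits, and choose $u$ with $D_A(u)=0$. For an isotropic rule, choose any $u$.

There are no server-side parameters. Define the convex, $1$-smooth function
$$\psi(w)=\begin{cases}\|w\|^2/2,&\|w\|\le1,\\ \|w\|-1/2,&\|w\|>1.\end{cases}$$
A sample is $\xi=(y,\zeta)$. The label $y$ has law $P_u$, and $\zeta$ is independent and uniform on the sphere of radius $\sqrt{32K}$ in $\mathbb R^\phi$. Set
$$h(w;\xi)=\big(\psi(w)+\langle\zeta,w\rangle\big)z_u(y),\qquad f(S;\xi)=\langle y,S\rangle .$$
Then $s=y$ and $J=z_u(y)(\nabla\psi(w)+\zeta)^\top$, and Lemma 3(a) gives $F=\delta\omega\psi$. Assumption 3 holds with $G_s=1$ and
$$G^2=G_c^2=\omega(1+32K/\phi)\ge1/2.$$
Whenever $\|w\|\ge1$, we have $\|\nabla F(w)\|^2=\delta^2\omega^2$. Since $\omega\ge1-1/m$, this is at least the right side of (4).

Let $R=\max\{1,36\bar\eta M\sqrt K\}$, and start from a point with $\|w_0\|=R/\sqrt\varepsilon$. Assumption 1 then holds with the stated constants.

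**One round.** In this step and the next, expectations are conditional on the past. Put $c^n_j=\langle z_u(y^n_j),a_j\rangle$, so that $|c_j^n|\le\sqrt2M$. The update direction is
$$g=X\nabla\psi(w)+Y,\qquad X=\frac1K\sum_{n,j}c^n_j,\qquad Y=\frac1K\sum_{n,j}c^n_j\zeta^n_j .$$
Since $K\ge2$,
$$\|g\|\le\sqrt2M\big(1+\sqrt{32K}\big)\le9M\sqrt K.\tag{11}$$

Lemma 3(c) gives $\mathbb E\sum_nc_j^n=0$ for each $j$. For an isotropic rule, we apply it after also conditioning on the gradients at the other positions. Thus $\mathbb EX=0$.

The vectors $\zeta^n_j$ are independent of the whole array $c=(c_j^n)$. Hence
$$\mathbb E[Y\mid c]=0,\qquad\mathbb E[YY^\top\mid c]=\frac{32}{K\phi}\sum_{n,j}(c_j^n)^2\,I.\tag{12}$$
It follows that $\mathbb Eg=0$ and $\mathbb E\|g\|^2\le2M^2+64M^2$, which verifies Assumption 2. The iterates form a martingale, so Jensen's inequality shows that the expected loss never falls below $F(w_0)$. The identity $\mathbb Eg=0$ also holds for $\phi=1$ and $\zeta=0$, where $G^2=\omega$. This proves Remark 2.

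Since $X^2\le\frac1K\sum(c^n_j)^2$, equation (12) gives $\mathbb E\|Y\|^2\ge32\,\mathbb EX^2$. Suppose that $\|w\|\ge1$, and write $\hat w=w/\|w\|=\nabla\psi(w)$. Using $\phi\ge64$, we obtain
$$\mathbb E\langle\hat w,g\rangle^2=\mathbb EX^2+\frac{\mathbb E\|Y\|^2}\phi\le\frac3{64}\,\mathbb E\|g\|^2.\tag{13}$$

**All rounds.** Suppose that $\|w_t\|\ge R$. Let $d=-\eta_tg/\|w_t\|$, so that $\|d\|\le1/4$ by (11). Then
$$\frac{\|w_{t+1}\|^2}{\|w_t\|^2}=1+x,\qquad x=2\langle\hat w,d\rangle+\|d\|^2\ge-\frac12 .$$
In this range, $(1+x)^{-1}\le1-x+2x^2$. Moreover, $\mathbb Ex=\mathbb E\|d\|^2$ and $x^2\le8\langle\hat w,d\rangle^2+\|d\|^2/8$. With (13), these give
$$\mathbb E\frac1{1+x}\le1+\Big(-1+16\cdot\frac3{64}+\frac14\Big)\mathbb E\|d\|^2=1 .$$
Therefore $\|w_t\|^{-2}$, stopped when $\|w_t\|$ first falls below $R$, is a nonnegative supermartingale. The maximal inequality yields
$$\Pr\big(\exists t:\|w_t\|<R\big)\le R^2/\|w_0\|^2=\varepsilon .$$
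As $R\ge1$, Theorem 4 follows. ∎

**Corollary 5(a).** The gradients $s=y$ do not depend on the clients' models. By symmetry, $\mathbb Ec^n_j=D_A(u)=0$ for each $n$. For client $n$, define $X$ and $Y$ by averaging over its own $b$ samples only. Then $\mathbb EX=0$, and given $c$ the vector $Y$ is centered with covariance proportional to $I$. Also, $\mathbb E\|Y\|^2\ge32N\,\mathbb EX^2$. So (11) and (13) remain valid, and the same supermartingale argument applies. ∎

**Corollary 5(b).** Add to each sample an independent vector $\pi\sim\mathcal N(0,\varsigma^2I_m)$, and add $\pi$ to $h$. This changes none of $J$, $s$ and $F$. Consider the auxiliary rule that feeds $\pi$ to $A$ in place of the smashed data. Since the labels equal the gradients, this is a randomized fixed rule.

By (11), during the first $T$ rounds the smashed data before adding $\pi$ have norm at most some constant $C$, independent of $u$ and $\varsigma$. By Pinsker's inequality, shifting $\pi$ by such a vector changes its law by at most $C/(2\varsigma)$ in total variation. We can thus couple the two runs so that they agree for $T$ rounds, except with probability $KTC/(2\varsigma)$. Take $\varsigma=KTC/\varepsilon$, and then choose $u$ by applying Theorem 4 to the auxiliary rule.

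It remains to check Assumption 2 for the original rule, whose output may now depend on $\zeta$. Since $\rho^2\le1/3$, equation (9) gives $\|z_u\|^2\le4/3$. The auxiliary rule therefore satisfies $\mathbb E\|g\|^2\le44M^2$. By (11) and the coupling, the original rule exceeds this by at most $81M^2K\cdot KC/(2\varsigma)$ in each of the $T$ rounds. Enlarging $\varsigma$ to at least $2K^2C$ before choosing $u$ keeps the total below $66M^2$. ∎

## Appendix D: Proof of Theorem 6

**Part (a).** Condition on the past, and let $e=w_t-w^*$ and $z=Je$. By realizability, $s=\nabla f(Jw_t)-\nabla f(Jw^*)$. For a $1$-strongly convex and $\kappa$-smooth function, the standard inequalities [16, Section 2.1] give
$$\langle z,s\rangle\ge\frac{\kappa\|z\|^2+\|s\|^2}{1+\kappa},\qquad\langle z,s\rangle\ge\|z\|^2,\qquad\kappa\langle z,s\rangle\ge\|s\|^2 .$$
Let $P=\mathbb E\langle z,s\rangle$. The first inequality and the AM–GM inequality give $P\ge\gamma\sqrt{\mathbb E\|z\|^2\,\mathbb E\|s\|^2}$. Lemma 1 then gives $\langle e,\mathbb Eg\rangle\ge\theta P$.

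Since $\|J\|\le2$, we also have $\mathbb E\|g\|^2\le4\mathbb E\|s\|^2\le4\kappa P$. Therefore
$$\mathbb E\|e-\eta g\|^2\le\|e\|^2-(2\eta\theta-4\kappa\eta^2)P=\|e\|^2-\frac{\theta^2}{4\kappa}P .$$
The bound $P\ge\mathbb E\|z\|^2\ge\mu\|e\|^2$ completes part (a).

**Part (b): the instance.** Choose $u$ as in Appendix C. Let $y\sim P_u$ and $\tau=\langle u,y\rangle$. Let $\zeta$ now be independent and uniform on the unit sphere of $\mathbb R^m$. Define the $m\times1$ Jacobian
$$J=\tilde z+\frac\beta6\zeta,\qquad\tilde z=\begin{cases}z_u(y),&|\tau-\rho|\le\beta/6,\\y,&\text{otherwise}.\end{cases}$$
Then $\|J\|\le2$. By Lemma 3(b), the second case has probability $p\le2e^{-m\beta^2/72}$.

Put $\Lambda(x)=\langle y,x\rangle-\frac\gamma2(1+\|x\|^2)$. We claim that $\Lambda(J)\ge0$. By (9),
$$\Lambda(z_u(y))=1-\tau^2-\rho\tau-\frac\gamma2(2-\tau^2+\rho^2).$$
This expression is $3$-Lipschitz in $\tau\in[-1,1]$. At $\tau=\rho$ it equals $1-2\rho^2-\gamma$, which is at least $\beta$ because $\rho^2\le1/(N+1)$. Also, $\Lambda(y)=1-\gamma\ge\beta$. In both cases, therefore, $\Lambda(\tilde z)\ge\beta/2$. Since $\Lambda$ is $3$-Lipschitz on the ball of radius $2$, the claim follows. In particular, $J\ne0$.

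Let $v=\sqrt\kappa\,y-\frac{\kappa+1}2J$. Expanding gives
$$\|v\|^2-\Big(\frac{\kappa-1}2\Big)^2\|J\|^2=-(\kappa+1)\sqrt\kappa\,\Lambda(J)\le0 .$$
Let $U$ be the identity or a Householder reflection that takes the direction of $J$ to that of $v$, with $U=I$ if $v=0$. Define
$$Q=\frac{\kappa+1}2I+\frac{\|v\|}{\|J\|}U .$$
Then $Q$ is symmetric, its spectrum lies in $[1,\kappa]$, and $QJ=\sqrt\kappa\,y$. The last identity implies $\|J\|^2\ge1/\kappa$.

Set $h=Jw$ and $f=\frac12S^\top QS$. This instance lies in $\mathcal C(\kappa,1/\kappa)$, with $w^*=0$ and $s=\sqrt\kappa\,w\,y$.

**Part (b): one round.** Condition on the past. All gradients equal the corresponding labels $y$ times the same scalar $\sqrt\kappa\,w_t$. For a homogeneous rule, this only multiplies $D_A(u)=0$ by a scalar. For an isotropic rule, the resulting function of the labels still commutes with orthogonal maps. In both cases, Lemma 3(c) gives
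$$\mathbb E\sum_n\langle z_u(y^n_j),a_j\rangle=0\quad\text{for each }j.$$

Recall that $g=\frac1K\sum_{n,j}\langle J_j^n,a_j\rangle$ with $K=Nb$, and let $B=\frac1b\sum_j\mathbb E\|a_j\|^2$. The difference $\tilde z-z_u(y)$ has norm at most $2$, and is nonzero with probability at most $p$. The vectors $\zeta^n_j$ are centered and independent of the labels and the broadcast. Consequently,
$$(\mathbb Eg)^2\le4pB,\qquad\mathbb Eg^2\ge\frac{\beta^2B}{36Km}.$$
The first bound is the Cauchy–Schwarz inequality. The second counts only the variance contributed by the $\zeta^n_j$.

Together they give $(\mathbb Eg)^2\le q\,\mathbb Eg^2$. For every real $\eta_t$, it follows that
$$\mathbb E(w_t-\eta_tg)^2\ge w_t^2-2|\eta_tw_t|\sqrt{q\,\mathbb Eg^2}+\eta_t^2\,\mathbb Eg^2\ge(1-q)w_t^2 .$$
If $q\le1$, we iterate and use $(1-q)^T\ge1-qT$. If $q>1$, the claim is trivial. ∎

## Appendix E: Proof of Theorem 7

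Samples at different clients or positions are independent. For rule (5), this gives
$$\begin{aligned}\mathbb E[(J_j^n)^\top a_j]&=\nabla_cF^n+(\bar J^n)^\top(N\bar s-\bar s^n)-(N-1)(\bar J^n)^\top\bar s\\&=\nabla_cF^n-(\bar J^n)^\top(\bar s^n-\bar s).\end{aligned}$$
Averaging over clients, we obtain
$$\mathbb Eg^c-\nabla_cF=-\frac1N\sum_n(\bar J^n-\bar J)^\top(\bar s^n-\bar s).$$
By Assumption 4 and the Cauchy–Schwarz inequality, this vector has norm at most $H$.

Smoothness, the bound $L\eta\le1$ and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ now yield
$$\mathbb EF(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2+\frac\eta2H^2+\frac{L\eta^2}2\sigma^2 ,$$
conditionally on the past. Summing over $t$ proves the upper bound.

For the converse, choose real numbers $x^1,\dots,x^N$ with mean zero and mean square one. Client $n$ holds the single sample $x^n$. Take $m=1$, $h=x^n\psi(w)$ and $f=x^nS$, with $\psi$ as in Appendix C. Then $F=\psi$, and Assumption 4 holds with $H_c=H_s=1$.

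The clients' Jacobians sum to zero, so $g^c=0$ for every broadcast. A model started at $\|w_0\|\ge1$ never moves, and its gradient has norm one. ∎
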